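# Multivariate Testing and Best-arm Identification when Rewards are Linear Only on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-budget best-arm identification (BAI) for non-stationary linear bandits, the target depends only on time-averaged rewards, yet existing guarantees assume that rewards are linear in every round. We ask what adaptivity can achieve if only the time average is linear. Sampling from a G-optimal design keeps its guarantee, but the known best-of-both-worlds guarantee becomes impossible. On every arm set, we show that a robust algorithm facing small effects is effectively confined to designs of bounded density with respect to one fixed design. We give an algorithm, Capped-RAGE, that attains a P1-RAGE-type complexity over these designs.

The bounds match for multivariate tests with $D$ binary slots and interactions up to order $k$. Consider algorithms that, under drift, recommend a $\Delta$-suboptimal arm with probability at most $\delta$. Their best stationary error probability on instances with two finalists and a small gap $\Delta$ is
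$$\exp\left(-\Theta\left(T\Delta^2\min\left\{1,\ \frac1D\log\frac{T\Delta^2}{\log(1/\delta)}\right\}^{k}\right)\right).$$
At the robustness level of G-optimal sampling, the gain from adaptivity therefore falls from nearly $D^k$ to $\Theta(\log^k D)$. Recovering the full gain costs a factor $e^{\Theta(D)}$ in the robustness exponent.

## 1 INTRODUCTION

A web page with $D$ slots and two options per slot has $2^D$ layouts, too many to test one by one. Multivariate testing handles this by assuming that interactions above some order $k$ vanish, which gives a linear model of dimension $d\asymp D^k$ (Hill et al., 2017). Traffic also changes while the test runs, so the experimenter looks for the layout with the best average reward over the whole period.

Xiong et al. (2024) showed that these two difficulties can be handled together. Their algorithm P1-RAGE is as reliable under drift as static G-optimal sampling (G-BAI). Without drift, its error exponent can be almost $d$ times larger.

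That result assumes that the linear model holds in every round, which is more than the target requires. A combination of options may load slowly for one morning, or appeal to weekday visitors and put off weekend visitors. Such effects can violate the model at each moment while leaving the average over the experiment linear. This leads to our question:

> *If only the time-averaged reward is linear in the features, how much can a robust algorithm gain by adapting?*

To see the difficulty, let $f_t$ be the mean reward function in round $t$, and let the arm $x_t$ be drawn from a design $\lambda_t$. The usual inverse-propensity estimator has conditional mean
$$\mathbb E_{x\sim\lambda_t}[xx^\top]^{-1}\,\mathbb E_{x\sim\lambda_t}[x f_t(x)],$$
the least-squares projection of $f_t$ under $\lambda_t$. A fixed projection commutes with averaging over time, so static sampling stays unbiased. Changing projections do not. One can reweight all rounds to a common design, but this includes the early rounds, played before the finalists were known. The common design must then overlap with the initial one.

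We prove that this overlap requirement binds every algorithm, whatever estimator it uses. For multivariate tests with two finalists and a small, inverse-polynomial gap $\Delta$, the error exponents are as follows, up to constants depending on $k$.

| Algorithm | Drift allowed | Exponent under drift | Stationary exponent |
|---|---|---|---|
| G-BAI | linear on average | $T\Delta^2/D^k$ | $T\Delta^2/D^k$ |
| P1-RAGE | linear in every round | $T\Delta^2/D^k$ | $T\Delta^2/\log^2D$ |
| Capped-RAGE | linear on average | $T\Delta^2/D^k$ | $T\Delta^2(\log D/D)^k$, optimal |

Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 give the lower bound and the algorithm, both for arbitrary arm sets. Section 6 determines the trade-off for multivariate tests, and Section 7 concludes. Proofs are in the appendices.

## 2 RELATED WORK

**Non-stationary BAI.** Abbasi-Yadkori et al. (2018) introduced best-of-both-worlds BAI for multi-armed bandits. Every reward function is linear there, so our question does not arise. Xiong et al. (2024) treated linear bandits, building on the RAGE algorithm of Fiez et al. (2019). Maynard-Zhang et al. (2026) found the worst-case non-stationary complexity of each arm set and attained it with a static design. Both linear papers assume linearity in every round. Kim (2026) and Zierahn et al. (2026) study fixed-confidence BAI under a time-varying shift common to all arms.

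Our lower bound uses the idea of Abbasi-Yadkori et al. of hiding a change in the first rounds. It changes measure from an auxiliary environment, as in Komiyama et al. (2022).

**Misspecified linear bandits.** Ghosh et al. (2017) showed that sparse deviations from linearity defeat regret-optimal linear algorithms. Du et al. (2020) and Lattimore et al. (2020) prove lower bounds by writing a linear function as a rare spike plus a uniformly small remainder. We use this decomposition and place its two parts at different times. Our factor $\Gamma_M$ is an analogue of the feature-dependent amplification factor of Lattimore et al. In those works the function to be optimized is itself misspecified. Here it is exactly linear, and static sampling has no bias.

**Factorial experiments.** Design-based inference defines factorial effects as averages over units with arbitrary potential outcomes (Dasgupta et al., 2015; Zhao and Ding, 2022). Assuming that the high-order effects vanish in that framework is precisely linearity on average. Li and Zhao (2026) develop design-based inference for adaptive experiments. We know of no earlier study of what adaptivity can gain under this assumption.

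## 3 PRELIMINARIES

**Notation.** The arm set $\mathcal X\subset\mathbb R^d$ spans $\mathbb R^d$ and has $K\ge2$ elements. A design is a distribution $\lambda$ on $\mathcal X$, and $A(\lambda)=\mathbb E_{x\sim\lambda}[xx^\top]$. Inequalities between designs are pointwise. We write
$$\|v\|_{\mathcal X}=\max_{x\in\mathcal X}|x^\top v|,\qquad \|v\|_A^2=v^\top Av,\qquad \|y\|^2_{A^{-1}}=\sup_v\frac{(y^\top v)^2}{\|v\|_A^2},$$
with $0/0=0$, so that singular $A$ is allowed. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Problem Formulation

The environment fixes functions $f_1,\dots,f_T:\mathcal X\to[-1,1]$ in advance. In round $t$ the learner plays $x_t$ and observes $r_t=f_t(x_t)+\epsilon_t$. The noise $\epsilon_t\in[-1,1]$ has mean zero given the past and $x_t$. Its law may depend on the arm, as it does for click data. After $T$ rounds the learner recommends an arm $\widehat x$.

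The environment is **linear on average** if there is $\overline\theta_T\in\mathbb R^d$ with
$$\frac1T\sum_{t=1}^Tf_t(x)=x^\top\overline\theta_T\qquad\text{for all }x\in\mathcal X.$$
It is **stationary** if $f_t(x)=x^\top\theta$ for all $t$. We list the arms as $x_{(1)},x_{(2)},\dots$ in decreasing order of $x^\top\overline\theta_T$. The gap of $x$ is $\Delta_x=(x_{(1)}-x)^\top\overline\theta_T$, and $\Delta_{(j)}$ is the gap of $x_{(j)}$.

An algorithm is **$(\Delta,\delta)$-robust** if $\mathbb P(\Delta_{\widehat x}\ge\Delta)\le\delta$ in every environment that is linear on average.

### 3.2 BAI when Every Round is Linear

The G-optimal design $\lambda^*$ satisfies $\max_x\|x\|^2_{A(\lambda^*)^{-1}}=d$ (Kiefer and Wolfowitz, 1960). G-BAI samples from $\lambda^*$ and recommends the maximizer of $x^\top\sum_tA(\lambda^*)^{-1}x_tr_t$.

When every $f_t$ is linear, Xiong et al. (2024, Theorems 1 and 2) bound the error probabilities of G-BAI and P1-RAGE by $K\exp(-cT\Delta_{(2)}^2/d)$. In stationary environments, with parameter $m\ge i_0=\lceil\log_2(1/\Delta_{(2)})\rceil+1$, their bound for P1-RAGE is
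$$2i_0KT\,e^{-cT/H_{\mathsf{P1}}},\qquad H_{\mathsf{P1}}=\frac{mi_0}{\Delta_{(2)}}\Psi_\infty+\frac{m\sqrt d}{\Delta_{(2)}}\min_\lambda\max_x\|x-x_{(1)}\|_{A(\lambda)^{-1}},\tag{1}$$
with $\Psi_\infty$ as defined next.

### 3.3 Capped Designs

A **base design** is a design $\nu$ with $\max_x\|x\|^2_{A(\nu)^{-1}}\le2d$. Given $\nu$ and a **cap** $M\ge1$, let $\triangle_M=\{\lambda:\lambda\le M\nu\}$. For $\mathcal S\subseteq\mathcal X$ define
$$\rho_M(\mathcal S)=\min_{\lambda\in\triangle_M}\max_{x,x'\in\mathcal S}\|x-x'\|^2_{A(\lambda)^{-1}},\qquad \Psi_M=\min_{\lambda\in\triangle_M}\max_{x\ne x_{(1)}}\frac{\|x-x_{(1)}\|^2_{A(\lambda)^{-1}}}{\Delta_x}.$$
The subscript $\infty$ means that all designs are allowed. Taking $\lambda=\nu$ shows that $\rho_M\le8d$. We measure the cost of the cap by
$$\Gamma_M=\max_{v\neq0}\frac{\|v\|_{\mathcal X}^2}{\|v\|^2_{(M)}},\qquad\text{where }\|v\|_{(M)}=\max_{\lambda\in\triangle_M}\|v\|_{A(\lambda)}.$$

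**Lemma 1 (Cost of a cap).**

(a) For every base design, $\rho_M\le\Gamma_M\rho_\infty$ and $\Psi_M\le\Gamma_M\Psi_\infty$.

(b) For every arm set and integer $r\ge1$, some base design has $\Gamma_M\le2e(1+d/r)$ at $M=4\binom{d+r-1}{r}$.

In particular, a cap of $4^{d+1}$ costs only a constant factor with a suitable base design, however large $K$ is.

## 4 BAI IN ENVIRONMENTS THAT ARE LINEAR ON AVERAGE

Static sampling is unaffected by the weaker assumption.

**Proposition 1 (Error probability of G-BAI).** For every $\Delta\in(0,2]$, G-BAI is $(\Delta,\delta)$-robust with $\delta=K\exp(-T\Delta^2/(88d))$.

Adaptive algorithms, in contrast, face a trade-off.

**Theorem 1 (Robustness imposes a cap).** Fix $\mathcal X$, $T$, $M\ge1$ and $\sigma,H>0$ with
$$4\le H\sigma^2\le T,\qquad 17\sigma^2\sqrt{dH}\le1.\tag{2}$$
For every algorithm there is a base design $\nu$ with the following property. Suppose $\theta$ has a unique best arm, $\|\theta\|_{\mathcal X}\le\sigma$, and some arm $x\ne x_{(1)}$ satisfies $\rho_M(\{x_{(1)},x\})\ge H\Delta_x^2$. Then, with rewards in $\{\pm\frac12\}$, at least one of the following holds.

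1. In the stationary environment $\theta$, the error probability is at least $\frac14\exp(-132\,T/H)$.
2. In some environment that is linear on average and has one change point, the recommended arm has gap at least $\Delta_x$ with probability at least $\frac14\exp(-216\,T\sigma^2/M)$.

The proof is in Appendix B. A $(\Delta_x,\delta)$-robust algorithm with $\delta\le1/8$ excludes the second case once $M$ is a large enough multiple of $T\sigma^2/\log(1/\delta)$. Its stationary exponent is then limited, up to a constant, by what the best design in $\triangle_M$ achieves for comparing $x_{(1)}$ with $x$.

The second condition in (2) says that effects are small relative to the reward range. For $H\le8d/\Delta^2$, it holds whenever $\sigma^2\le\Delta/(49d)$. A condition of this kind is to be expected: large effects reveal the finalists so quickly that the first rounds can be discarded without moving the average by $\Delta$.

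## 5 A ROBUST ALGORITHM BASED ON CAPPED DESIGNS

We now show that capped designs can be exploited. For nonempty $\mathcal S\subseteq\mathcal X$, let $\lambda_{\mathcal S}$ be the average of $\nu$ and a fixed minimizer in $\rho_M(\mathcal S)$. Then
$$\nu/2\le\lambda_{\mathcal S}\le M\nu,\qquad \max_{x,x'\in\mathcal S}\|x-x'\|^2_{A(\lambda_{\mathcal S})^{-1}}\le2\rho_M(\mathcal S).\tag{3}$$

**Non-stationary environments.** To remove the bias, we reweight a set $I$ of rounds to a common design $\pi$:
$$\widehat\theta(\pi,I)=\frac1{|I|}\sum_{t\in I}\frac{\pi(x_t)}{\lambda_t(x_t)}A(\pi)^{-1}x_tr_t .$$
For a direction $y$, we have $y^\top\widehat\theta(\pi,I)=|I|^{-1}\sum_{t\in I}Y_t(w_{\pi,y})$, where
$$w_{\pi,y}(z)=\pi(z)\,y^\top A(\pi)^{-1}z,\qquad Y_t(w)=\frac{w(x_t)\,r_t}{\lambda_t(x_t)}.$$
We call $w_{\pi,y}$ a *contrast*. Every final comparison applies a single contrast to all $T$ rounds.

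**Stationary environments.** Short elimination phases in the style of RAGE locate the finalists. The final contrast may have importance weights of order $M$ during these phases, which could spoil the exponent. We therefore *audit* them. Exponential weights, as in Auer et al. (2002), tracks every contrast that might be used later, and the learner samples more from those whose running sums are large. This keeps all the sums small, with a failure exponent that has no factor $1/M$.

Let $s_i=2^{1-i}$. Let $\mathfrak S$ be the family of nonempty intersections of $\mathcal X$ with at most $m$ closed halfspaces. It contains every active set that the algorithm can produce.

---

**Algorithm 1: Capped-RAGE**

**Input:** budget $T$; base design $\nu$; cap $M$; tolerance $\Delta$; integer $m\ge1$ with $s_m\ge\Delta$; weights $\alpha_0,\dots,\alpha_{m-1}>0$ with sum at most $1$.

1. Set $\mathcal X_0=\mathcal X$ and $\alpha_m=1$. Split $[T]$ into consecutive phases $I_0,\dots,I_m$, with $|I_i|=n_i=\lfloor\alpha_iT\Delta/(16s_i)\rfloor$ for $i<m$.
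2. For $i=0,\dots,m$:
   - Set $\bar\lambda_i=\sum_{j<i}\alpha_j\lambda_{\mathcal X_j}+(1-\sum_{j<i}\alpha_j)\nu$.
   - For $t\in I_i$, get $q_t$ from Algorithm 2 if $i<m$, and set $q_t=\nu$ otherwise. Sample $x_t\sim\lambda_t=(\lambda_{\mathcal X_i}+\bar\lambda_i+q_t)/3$.
   - If $i<m$, set $\mathcal X_{i+1}=\{x\in\mathcal X_i:\max_{x'\in\mathcal X_i}(x'-x)^\top\widehat\theta(\lambda_{\mathcal X_i},I_i)\le s_i/4\}$.
3. For $j\le m$, set $\pi_j=\lambda_{\mathcal X_j}$ if $\rho_M(\mathcal X_j)\le\alpha_jd$, and $\pi_j=\nu$ otherwise.
4. Set $\widehat G(x,x')=(x-x')^\top\widehat\theta(\pi_j,[T])$, where $j$ is the largest index with $x,x'\in\mathcal X_j$.
5. **Return** $\widehat x\in\arg\min_x\max_{x'}\widehat G(x',x)$.

**Algorithm 2: Audit** (round $t$ of phase $i$)

1. Let $\mathcal W_i=\{w_{\lambda_{\mathcal S},x-x'}:\mathcal S\in\mathfrak S,\ \mathcal S\subseteq\mathcal X_i,\ x,x'\in\mathcal S\}$ and $\eta_i=s_i/(1152Md^{3/2})$.
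2. Define a distribution on $\mathcal W_i$ by $p_t(w)\propto\exp\big(\eta_i\sum_{t'\in I_i,\,t'<t}Y_{t'}(w)\big)$.
3. **Return** $q_t(z)\propto\sum_wp_t(w)|w(z)|$, or $q_t=\nu$ if this is identically zero.

---

**Theorem 2 (Error probability of Capped-RAGE).** There are absolute constants $c,C_0>0$ such that the following holds whenever
$$T\Delta\min_{i<m}\alpha_is_i\ \ge\ C_0\,M\,m\,d^{5/2}\log K.\tag{4}$$
In a stationary environment with $\Delta_{(2)}\ge\Delta$, let $R_i=\rho_M(\{x:\Delta_x\le s_i\})$. Then
$$\mathbb P(\widehat x\ne x_{(1)})\le6mK\,e^{-cT/H_{\mathsf{Cap}}},\qquad H_{\mathsf{Cap}}=\frac{R_m}{\Delta^2}+\frac1\Delta\max_{i<m}\frac{R_i/s_i+ds_i}{\alpha_i}.$$
Moreover, the algorithm is $(\Delta,\delta)$-robust with
$$\delta=2K\exp\left(-\frac{cT\Delta^2}{d\,(1+M\Delta/s_m)}\right).$$

The proof is in Appendix C.

**Parameter choice.** For $\Delta\le1$, take $\alpha_i=1/m$ and $s_m\in[\Delta,2\Delta)$. The triangle inequality gives $R_i\le4s_i\Psi_M$, so
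$$H_{\mathsf{Cap}}\le\frac{12m}{\Delta}(\Psi_M+d)\le\frac{12m}{\Delta}(\Gamma_M\Psi_\infty+d).$$
For $\Delta=\Delta_{(2)}$, the main term is that of (1), restricted to capped designs and without the factor $i_0$. With this choice the robustness exponent is smaller than that of G-BAI by a factor of order $M$. Stopping the elimination earlier, at $s_m\ge M\Delta$, keeps the exponent of G-BAI.

**Limitations of Capped-RAGE.** The algorithm is tuned to $\Delta$, the smallest gap of interest, whereas P1-RAGE needs only its order of magnitude on a logarithmic scale. The audit maintains a very large set of contrasts, so Theorem 2 is a statistical result and makes no claim of computational efficiency.

## 6 MULTIVARIATE TESTING

Fix $k\ge2$. A layout $b\in\{\pm1\}^D$ has features $x(b)=(\prod_{j\in S}b_j)_{|S|\le k}$. Thus $K=2^D$ and $d=\sum_{j\le k}\binom Dj\ge D^2/2$. The linear functions are the polynomials of degree at most $k$, and the uniform design is G-optimal.

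**Lemma 2 (Cost of a cap in a multivariate test).** Let $M>1$.

(a) For the uniform base design, $\Gamma_M\le4^{k+1}\max\{1,3D/\log M\}^k$.

(b) For every base design there is a layout $u$ such that every layout $u'$ with $|\langle u,u'\rangle|\le D/2$ satisfies
$$\rho_M(\{x(u),x(u')\})\ge\frac14\max\left\{1,\frac{D}{4(k+\log 2M)}\right\}^k.$$

The designs behind part (a) show noisy copies of a finalist. Each slot is drawn independently, with correlation at most about $\sqrt{\log M/D}$ with the finalist's option.

Now consider the instances with at most two finalists,
$$\Theta_\Delta=\{\theta:\ \|\theta\|_{\mathcal X}\le1,\ \ \Delta_{(2)}\ge\Delta,\ \ \Delta_{(3)}>d^4\Delta\}.$$
Let $p^*(T,\Delta,\delta)$ be the infimum, over $(\Delta,\delta)$-robust algorithms, of the worst error probability over stationary environments with $\theta\in\Theta_\Delta$.

**Theorem 3 (Optimal trade-off).** There is an absolute constant $C_1$ such that the following holds for each $k\ge2$ and all sufficiently large $D$. If
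$$2^{-D}\le\Delta\le d^{-11},\qquad 0<\delta\le\tfrac18,\qquad T\Delta^2\ge C_1d\,\big(D+\log(1/\delta)\big),$$
then, up to factors depending only on $k$,
$$\log\frac1{p^*(T,\Delta,\delta)}\ \asymp\ T\Delta^2\min\left\{1,\ \frac1D\log\frac{T\Delta^2}{\log(1/\delta)}\right\}^k .$$

The proof is in Appendix D. Up to a constant, the budget condition is the one under which Proposition 1 makes G-BAI $(\Delta,\delta)$-robust. We have not optimized the exponents $4$ and $11$.

**Full robustness.** If $\log(1/\delta)\asymp T\Delta^2/d$, as for G-BAI, the best stationary exponent is $\Theta(\log^kD)$ times $T\Delta^2/d$.

**Full speed.** An exponent of order $T\Delta^2$ is attainable exactly when $T\Delta^2/\log(1/\delta)\ge e^{\Omega(D)}$. For constant $\delta$ and $\Delta=d^{-11}$, the optimal exponent grows like $T\log^kT$ until the budget is exponential in $D$.

**The guarantee of P1-RAGE does not extend.** Take $\Delta=d^{-11}$, $T=d^3/\Delta^2$ and $m=\lceil\log_2(1/\Delta)\rceil+1$. Mixing the uniform design with the two best arms shows that $\Psi_\infty\le8/\Delta$ on $\Theta_\Delta$. The bound (1) is then $\exp(-\Omega(d^3/\log^2d))$. Theorem 3 allows a $(\Delta,1/8)$-robust algorithm an exponent of only $O(d^2\log^kD)$.

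Hence any algorithm satisfying (1) in our noise model fails with probability above $1/8$ in some environment that is linear on average. In that same environment, G-BAI fails with probability at most $e^{-\Omega(d^2)}$.

## 7 CONCLUSIONS AND FUTURE WORK

Static sampling needs the linear model only for the time average, but the gains of robust adaptive sampling depend on it holding in each round. Without that, the learner is limited to designs that overlap with its initial one. In multivariate tests this reduces a polynomial gain to a polylogarithmic one.

Several questions remain. Theorem 1 considers one competitor at a time, so we do not have matching bounds for instances with many finalists or for every arm set. It would also be useful to remove the input $\Delta$ and to implement the audit efficiently.

## A PROPERTIES OF CAPPED DESIGNS AND CONTRASTS

### A.1 Capped Designs

For $y\ne0$ we have $\|y\|^{-2}_{A(\lambda)^{-1}}=\inf_{v:\,y^\top v=1}\|v\|^2_{A(\lambda)}$. The objective is convex in $v$ and linear in $\lambda$, and $\triangle_M$ is compact and convex. Sion's minimax theorem gives
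$$\min_{\lambda\in\triangle_M}\|y\|^2_{A(\lambda)^{-1}}=\max_{v\ne0}\frac{(y^\top v)^2}{\|v\|^2_{(M)}}.\tag{5}$$

**Proof of Lemma 1.** (a) By (5), each arm $x$ has a design $\lambda^x\in\triangle_M$ with $xx^\top\preceq\Gamma_MA(\lambda^x)$. Given any design $\lambda$, put $\lambda'=\sum_x\lambda(x)\lambda^x\in\triangle_M$. Then $A(\lambda)\preceq\Gamma_MA(\lambda')$, which gives both claims.

(b) We use the tensor lifting of Barvinok (2014). The vectors $x^{\otimes r}$ span a space of dimension at most $Q=\binom{d+r-1}{r}$. Let $\nu'$ be their G-optimal design and put $\nu=(\nu'+\lambda^*)/2$.

Let $\|v\|_{\mathcal X}=1$. The function $g(x)=(x^\top v)^{2r}$ takes values in $[0,1]$, and $\mathbb E_{\nu'}g\ge1/Q$ by the Kiefer–Wolfowitz theorem. The set $\{g\ge1/(2Q)\}$ therefore has $\nu'$-mass at least $1/(2Q)$, and $\nu$-mass at least $1/M$. Conditioning $\nu$ on this set gives a design in $\triangle_M$, so $\|v\|_{(M)}^2\ge(2Q)^{-1/r}$. Finally, $Q\le(e(d+r)/r)^r$. ∎

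### A.2 Contrasts

Write $\langle w,f\rangle=\sum_zw(z)f(z)$. Since $\sum_zw_{\pi,y}(z)z=y$, every environment that is linear on average satisfies
$$\sum_{t=1}^T\langle w_{\pi,y},f_t\rangle=T\,y^\top\overline\theta_T.\tag{6}$$
In a stationary environment, each term equals $y^\top\theta$. By Cauchy–Schwarz, we also have $\|w_{\pi,y}\|_1\le\|y\|_{A(\pi)^{-1}}$.

**Lemma 3.** Let $I$ be an interval of at most $n$ rounds. Let $y$, $V$, $p>0$ and a design $\pi\ge\nu/2$ be determined before $I$ starts. Suppose $\|y\|^2_{A(\pi)^{-1}}\le V$ and $\lambda_t\ge p\pi$ for $t\in I$. Put $w=w_{\pi,y}$. Then, conditionally on the history before $I$, for either sign and all $h>0$,
$$\mathbb P\Big(\pm\sum_{t\in I}\big(Y_t(w)-\langle w,f_t\rangle\big)\ge h\Big)\le\exp\left(-\frac{ph^2}{8nV+6h\sqrt{dV}}\right).$$
For $h=n\gamma$, this is at most $\exp\big(-pn/(11(V/\gamma^2+d))\big)$.

*Proof.* Given the past, $Y_t(w)$ has mean $\langle w,f_t\rangle$. Since $|r_t|\le2$, its second moment is at most $4\sum_zw(z)^2/\lambda_t(z)\le4V/p$. Since $\|z\|^2_{A(\pi)^{-1}}\le4d$ for all arms, $|Y_t(w)|\le4\sqrt{dV}/p$.

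For a martingale with increments at most $B$ and total conditional variance at most $\Sigma$, Freedman's (1975) inequality bounds the tail at $h$ by $\exp(-h^2/(2\Sigma+2Bh/3))$. Take $\Sigma=4nV/p$ and $B=8\sqrt{dV}/p$. The last claim follows from $2\sqrt{dV}/\gamma\le V/\gamma^2+d$. ∎

**Proof of Proposition 1.** An arm $x$ with $\Delta_x\ge\Delta$ is recommended only if its gap is underestimated by at least $\Delta$. Apply (6) and Lemma 3 with $\pi=\nu=\lambda^*$, $p=1$, $V=4d$ and $\gamma=\Delta$. Then use $d\le4d/\Delta^2$ and a union bound over $x$. ∎

## B PROOF OF THEOREM 1

All rewards in this proof lie in $\{\pm\frac12\}$ and have means in $[-\frac14,\frac14]$. The KL divergence between two such laws with means $a,a'$ is at most their $\chi^2$-divergence, which is at most $6(a-a')^2$.

**The base design.** Put $n=\lceil T/(H\sigma^2)\rceil$. By (2), $n\le2T/(H\sigma^2)\le T/2$ and $\sigma\le1/34$. Let $\nu_0(z)$ be the expected fraction of the first $n$ rounds in which the algorithm plays $z$ when all means are zero. Set $\nu=(\nu_0+\lambda^*)/2$. This is a base design, and it does not depend on $\theta$.

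**The perturbation.** Fix $\theta$ and $x$ as in the theorem. By (5), there is $v$ with
$$(x-x_{(1)})^\top v=3\Delta_x,\qquad \tau:=\|v\|_{(M)}\le3/\sqrt H.$$
By (2),
$$\|v\|_{\mathcal X}\le\sqrt{2d}\,\|v\|_{A(\nu)}\le3\sqrt{2d/H}\le\frac1{4H\sigma^2}\le\frac n{4T}.\tag{7}$$
Let $S=\{z:|z^\top v|>\tau\}$. If $\nu(S)\ge1/M$, then $\nu(\cdot\mid S)\in\triangle_M$, which contradicts the definition of $\tau$. So $\nu(S)<1/M$, and some design in $\triangle_M$ equals $M\nu$ on $S$. Hence
$$\sum_{z\in S}\nu(z)(z^\top v)^2\le\tau^2/M.\tag{8}$$

**Three environments.** Define the mean reward of arm $z$ as follows.

| Law | Rounds $t\le n$ | Rounds $t>n$ |
|---|---|---|
| $\mathbb P_\theta$ | $z^\top\theta$ | $z^\top\theta$ |
| $\mathbb Q$ | $0$ | $z^\top\theta+z^\top v\,\mathbf 1\{z\notin S\}$ |
| $\mathbb P'$ | $\frac{T-n}{n}\,z^\top v\,\mathbf 1\{z\in S\}$ | $z^\top\theta+z^\top v\,\mathbf 1\{z\notin S\}$ |

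By (7), all means lie in $[-\frac14,\frac14]$. The environment $\mathbb P'$ is linear on average, with parameter $\frac{T-n}T(\theta+v)$. In it, $x$ beats $x_{(1)}$ by $2\Delta_x(T-n)/T\ge\Delta_x$. The environment $\mathbb Q$ is only a tool and need not be linear on average.

**Change of measure.** After round $n$, the means under $\mathbb Q$ and $\mathbb P_\theta$ differ by at most $\tau$ on every arm. The chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P_\theta)\le6(n\sigma^2+T\tau^2)\le66\,T/H.$$
The environments $\mathbb Q$ and $\mathbb P'$ differ only in the first $n$ rounds. There the expected allocation under $\mathbb Q$ is $\nu_0\le2\nu$. By (8),
$$\mathrm{KL}(\mathbb Q\|\mathbb P')\le6n\Big(\frac Tn\Big)^2\frac{2\tau^2}M\le108\,T\sigma^2/M.$$

For any event $E$ and law $\mathbb P$, data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. So $\mathbb Q(E)\ge\frac12$ implies $\mathbb P(E)\ge\frac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}$.

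If $\mathbb Q(\widehat x\ne x_{(1)})\ge\frac12$, this gives case 1 under $\mathbb P_\theta$. Otherwise $\mathbb Q(\widehat x=x_{(1)})\ge\frac12$, which gives case 2 under $\mathbb P'$. ∎

## C ERROR PROBABILITY OF ALGORITHM 1

We first record three groups of facts. By (3), the sampling distributions satisfy
$$\lambda_t\ge\frac\nu3\ \text{ always},\qquad\lambda_t\ge\frac{\lambda_{\mathcal X_i}}3\ \text{ in phase }i,\qquad\lambda_t\ge\frac{\alpha_i\lambda_{\mathcal X_i}}3\ \text{ from phase }i\text{ on}.\tag{9}$$
In particular, $\lambda_t\ge\pi/(3M)$ for every $\pi\in\triangle_M$.

Let $N=\sum_{i<m}n_i$. The phase lengths satisfy
$$n_i\ge\frac{\alpha_iT\Delta}{32s_i}\ \ (i<m),\qquad\sum_{i<m}4n_is_i\le\frac{T\Delta}4,\qquad N\le\frac{T\Delta}{32s_m}\le\frac T2,\tag{10}$$
where the first inequality uses (4) to handle the rounding.

Let $\mathcal W$ be the deterministic set of all contrasts $w_{\pi,x-x'}$ with $x,x'\in\mathcal X$ and $\pi\in\{\nu\}\cup\{\lambda_{\mathcal S}:\mathcal S\in\mathfrak S\}$. Halfspaces have VC dimension $d+1$, so $|\mathfrak S|\le(K+1)^{m(d+1)}$ by the Sauer–Shelah lemma. Therefore
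$$\ell:=\log|\mathcal W|\le Cmd\log K.\tag{11}$$

### C.1 Stationary Environments

Write $H=H_{\mathsf{Cap}}$. Call level $i$ *valid* if $x_{(1)}\in\mathcal X_i\subseteq\{x:\Delta_x\le s_i\}$. Validity is determined before phase $i$, and level $0$ is valid. At a valid level, $\rho_M(\mathcal S)\le R_i$ for all $\mathcal S\subseteq\mathcal X_i$.

**Lemma 4 (Property of the audit).** Condition on a history before phase $i<m$ for which level $i$ is valid. With probability at least $1-\exp(-n_is_i^2/(144R_i))$,
$$\Big|\sum_{t\in I_i}Y_t(w)\Big|\le4n_is_i\qquad\text{for all }w\in\mathcal W_i.$$

*Proof.* Assume that $\mathcal W_i\neq\{0\}$, since otherwise the inequality holds surely. Every $w\in\mathcal W_i$ has $\|w\|_1\le\sqrt{2R_i}$ by (3). Since $\lambda_t\ge q_t/3$, the definition of $q_t$ gives, on every sample path,
$$\sum_wp_t(w)|Y_t(w)|=\frac{|r_t|\,q_t(x_t)}{\lambda_t(x_t)}\sum_wp_t(w)\|w\|_1\le6\sqrt{2R_i}\le24\sqrt d.\tag{12}$$
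Also $|Y_t(w)|\le2\cdot3M\cdot8d=48Md$, so $\eta_i|Y_t(w)|\le1$.

Put $\overline Y_t=\sum_wp_t(w)Y_t(w)$. Applying $e^a\le1+a+a^2$ for $|a|\le1$ to the logarithm of the total weight gives the usual exponential-weights inequality
$$\max_{w\in\mathcal W_i}\sum_{t\in I_i}Y_t(w)\le\frac\ell{\eta_i}+\eta_i\sum_{t\in I_i}\sum_wp_t(w)Y_t(w)^2+\sum_{t\in I_i}\overline Y_t.$$
The first term is at most $n_is_i$ by (4), (10) and (11), for $C_0$ large enough. By (12), the second is at most $\eta_in_i\cdot48Md\cdot24\sqrt d=n_is_i$.

The conditional mean of $\overline Y_t$ is an average of values $(x-x')^\top\theta$ with $x,x'\in\mathcal X_i$, so it is at most $s_i$. By (12), $\overline Y_t$ lies in an interval of length $12\sqrt{2R_i}$. The Azuma–Hoeffding inequality then bounds the third term by $2n_is_i$ with the stated probability. Since $\mathcal W_i=-\mathcal W_i$, the two-sided bound follows. ∎

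**Good events.** Put $\gamma_i=s_i/8$ for $i<m$, and $\gamma_m=\Delta$. From the definition of $H$, (10) and $s_i\ge\Delta$,
$$\frac{n_i}{R_i/s_i^2+d}\ge\frac T{32H}\ \ (i<m),\qquad\frac{R_i/\gamma_i^2+d}{\alpha_i}\le64H\ \ (i\le m).\tag{13}$$
At a valid level $i$, consider the following events.

- $E^1_i$, for $i<m$: every $x\in\mathcal X_i$ satisfies $|(x_{(1)}-x)^\top(\widehat\theta(\lambda_{\mathcal X_i},I_i)-\theta)|\le s_i/16$.
- $E^2_i$, for $i<m$: the conclusion of Lemma 4 holds.
- $E^3_i$, for $i\le m$: every $x\in\mathcal X_i$ satisfies
$$\sum_{t\in I_i\cup\dots\cup I_m}\big(Y_t(w_{\lambda_{\mathcal X_i},\,x_{(1)}-x})-\Delta_x\big)>-T\gamma_i/4.$$

For $E_i^1$ and $E_i^3$, apply Lemma 3 with $V=2R_i$ and with $p=1/3$ and $p=\alpha_i/3$ respectively, as (9) allows. By (13), the conditional failure probabilities of the three events are at most $2Ke^{-cT/H}$, $e^{-cT/H}$ and $Ke^{-cT/H}$.

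Let $E^4$ be the event that $(x_{(1)}-x)^\top\widehat\theta(\nu,[T])>0$ for every $x\ne x_{(1)}$ with $d/\Delta_x^2\le64H$. By Lemma 3 with $p=1/3$, $V=8d$ and $\gamma=\Delta_x\le2$, it fails with probability at most $Ke^{-cT/H}$.

So, with probability at least $1-6mKe^{-cT/H}$, the event $E^4$ holds and so do the events of every valid level. Assume this from now on.

**All levels are valid.** Let $i<m$ be valid. By $E^1_i$, every difference between active arms is estimated within $s_i/8$. Hence $x_{(1)}$ survives, and every survivor has gap at most $3s_i/8\le s_{i+1}$. So level $i+1$ is valid. Moreover, every arm eliminated in phase $i$ has gap above $s_i/8=\gamma_i$.

**Correctness.** Fix $x\ne x_{(1)}$ and let $j$ be the last level containing it. Then $\Delta_x\ge\max\{\Delta,\gamma_j\}$.

If $\rho_M(\mathcal X_j)>\alpha_jd$, then $\pi_j=\nu$ and $d/\Delta_x^2\le R_j/(\alpha_j\gamma_j^2)\le64H$. So $\widehat G(x_{(1)},x)>0$ by $E^4$.

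Otherwise $\pi_j=\lambda_{\mathcal X_j}$, and the contrast used belongs to $\mathcal W_i$ for every $i<j$. By the events $E^2_i$ for $i<j$, the event $E^3_j$, and (10),
$$T\,\widehat G(x_{(1)},x)>-\frac{T\Delta}4+\frac{T\Delta_x}2-\frac{T\gamma_j}4\ge0.$$

Since $\widehat G$ is antisymmetric, $\max_{x'}\widehat G(x',x)$ is zero at $x=x_{(1)}$ and positive elsewhere. Hence $\widehat x=x_{(1)}$. ∎

### C.2 Non-stationary Environments

It suffices to show that $\widehat G(x_{(1)},x)>\Delta_x-\Delta/2$ for all $x$. Indeed, then $\max_{x'}\widehat G(x',x_{(1)})<\Delta/2$, while $\max_{x'}\widehat G(x',x)>\Delta/2$ whenever $\Delta_x\ge\Delta$.

Let $w^x\in\mathcal W$ be the contrast used in $\widehat G(x_{(1)},x)$. It is determined by the first $N$ rounds. Identity (6) holds for every contrast simultaneously, so
$$T\big(\widehat G(x_{(1)},x)-\Delta_x\big)=\sum_{t=1}^T\big(Y_t(w^x)-\langle w^x,f_t\rangle\big).$$
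We show that the sums over $t\le N$ and over $t>N$ each exceed $-T\Delta/4$ with high probability.

**Rounds $t\le N$.** Apply Lemma 3 to each fixed $w\in\mathcal W$, with $p=1/(3M)$, $V=16d$ and $h=T\Delta/4$. By (10) and $s_m\le1$, a union bound gives failure probability at most
$$\exp\Big(\ell-\frac{T\Delta s_m}{480Md}\Big)\le\exp\Big(-\frac{T\Delta s_m}{960Md}\Big).$$
The last step uses (4), (11) and $\min_{i<m}\alpha_is_i\le2s_m$.

**Rounds $t>N$.** Condition on the first $N$ rounds, and let $j$ be the level used for $w^x$. If $\rho_M(\mathcal X_j)>\alpha_jd$, take $p=1/3$ and $V=8d$. Otherwise take $p=\max\{\alpha_j,1/M\}/3$ and $V=2\alpha_jd$. In both cases $V/p\le24d$ and $\sqrt{dV}/p\le12Md$. Lemma 3 and a union bound over $x$ give failure probability at most
$$K\exp\Big(-\frac{cT\Delta^2}{d(1+M\Delta)}\Big).$$

Adding the two bounds and using $s_m\le1$ completes the proof of Theorem 2. ∎

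## D PROOFS FOR MULTIVARIATE TESTING

### D.1 Proof of Lemma 2

(a) We combine the noise operator with Chebyshev extrapolation, a technique used by Dinur et al. (2007). Expectations in this part are under the uniform design $\nu$. Let $g(b)=x(b)^\top v$, and let $u$ maximize $|g|$. For $a\in[-1,1]$, consider the probability density
$$h_a(b)=\prod_{j=1}^D(1+au_jb_j).$$
The function $\phi(a)=\mathbb E[h_ag]$ is a polynomial of degree at most $k$, and $\phi(1)=g(u)$.

Put $\beta=\min\{1,\sqrt{\log M/(3D)}\}$. By the extremal property of Chebyshev polynomials, $|\phi(1)|\le(2/\beta)^k\max_{|a|\le\beta}|\phi(a)|$. So some $h=h_a$ with $|a|\le\beta$ satisfies
$$|\mathbb E[hg]|\ge(\beta/2)^k\|v\|_{\mathcal X}.$$

We have $\mathbb Eh^3=(1+3a^2)^D\le M$, and hence $\mathbb E[h^2\mathbf 1\{h>M\}]\le1$. Applying Cauchy–Schwarz separately on $\{h\le M\}$ and $\{h>M\}$ gives
$$|\mathbb E[hg]|\le\sqrt{\mathbb E[h\mathbf 1\{h\le M\}g^2]}+\sqrt{\mathbb E g^2}\le2\|v\|_{(M)}.$$
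For the last step, the measure $h\mathbf 1\{h\le M\}\nu$ has mass at most $1$ and is bounded by $M\nu$, so some design in $\triangle_M$ dominates it. Thus $\Gamma_M\le4(4/\beta^2)^k$.

(b) Fix a base design $\nu$, and let $Z_u(b)=\langle b,u\rangle^2/(4D)$. For fixed $b$ and uniform $u$, the sum $\langle b,u\rangle$ is sub-Gaussian with variance proxy $D$, so $\mathbb E_ue^{Z_u(b)}\le\sqrt2$. Hence some $u$ has $\mathbb E_\nu e^{Z_u}\le\sqrt2$. It follows that $\mathbb E_\lambda e^{Z_u}\le2M$ for all $\lambda\in\triangle_M$.

The function $z\mapsto(k+\log z)^k$ is increasing and concave on $[1,\infty)$. Jensen's inequality gives $\mathbb E_\lambda Z_u^k\le(k+\log2M)^k$.

Let $v$ represent the polynomial $g(b)=(\langle b,u\rangle/D)^k$. Since $g^2=(4Z_u/D)^k\le1$,
$$\|v\|^2_{(M)}\le\min\{1,\ 4(k+\log2M)/D\}^k.$$
If $|\langle u,u'\rangle|\le D/2$, then $g(u)-g(u')\ge1/2$. Now apply (5) with $y=x(u)-x(u')$. ∎

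### D.2 Proof of Theorem 3

Put $L=\log(1/\delta)\ge2$ and $M=T\Delta^2/L$. Taking $C_1\ge8$, we have $M\ge d$.

**Achievability.** Run Algorithm 1 with the uniform base design and cap $M$. Choose $m$ so that $d^4\Delta/2<s_m\le d^4\Delta$, and take $\alpha_i=2^{i-m}$. Then $\alpha_is_i=s_m$, and the range of $\Delta$ gives $1\le m\le D$.

We have $T\Delta s_m\ge Md^4$ and $m\log K\le D^2\le2d$. So (4) holds for large $D$. By Theorem 2, the failure probability under drift is at most
$$2K\exp\big(-c\min\{T\Delta^2/d,\ d^3L\}\big).$$
This is at most $\delta$ when $C_1$ and $D$ are large, so the algorithm is $(\Delta,\delta)$-robust.

Let $\theta\in\Theta_\Delta$. At most two arms have gap at most $s_m$. Splitting mass equally between two arms shows that $\rho_\infty\le4$ for any pair, so $R_m\le4\Gamma_M$ by Lemma 1. The uniform design gives $R_i\le4d$ and $1\le\Gamma_M\le d$. Therefore
$$H_{\mathsf{Cap}}\le\frac{4\Gamma_M}{\Delta^2}+\frac{8d}{\Delta s_m}\le\frac{5\Gamma_M}{\Delta^2}.$$
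Since $T\Delta^2/\Gamma_M\ge C_1D$ and $6mK\le e^{2D}$, the prefactor in Theorem 2 is absorbed for large $C_1$. Thus $\log(1/p^*)\ge cT\Delta^2/\Gamma_M$, and Lemma 2(a) gives the claimed order.

**Impossibility.** Fix a $(\Delta,\delta)$-robust algorithm. We apply Theorem 1 with cap $M'=M^{11}$ and with
$$\sigma=2Dd^4\Delta,\qquad H=\frac V{\Delta^2},\qquad V=\frac14\max\Big\{1,\frac D{4(k+\log2M')}\Big\}^k.$$
Lemma 2(b) and $\rho_{M'}\le8d$ give $\frac14\le V\le8d$. Also $\sigma^2\le8d^9\Delta^2$ and $T\ge\Delta^{-2}\ge d^{22}$. Hence, for large $D$,
$$4\le H\sigma^2\le64d^{10}\le T,\qquad17\sigma^2\sqrt{dH}\le385\,d^{10}\Delta\le1,$$
so (2) holds.

Let $\nu$ be the base design from Theorem 1, and let $u$ be the layout that Lemma 2(b) gives for $\nu$ and $M'$. Obtain $u'$ from $u$ by flipping the slots in $J=\{1,\dots,\lfloor D/2\rfloor\}$. Define
$$P(b)=\sum_{j\in J}\frac{1-b_1u_1b_ju_j}2+\sum_{j\notin J}\frac{1-b_ju_j}2,\qquad x(b)^\top\theta=\frac\Delta2\,b_1u_1-2d^4\Delta\,P(b).$$
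The quadratic $P$ takes values in $\{0,\dots,D-1\}$ and vanishes exactly at $u$ and $u'$. So $u$ is best, $u'$ has gap $\Delta$, and every other layout has gap at least $2d^4\Delta$. Moreover, $\|\theta\|_{\mathcal X}\le\sigma\le1$. Thus $\theta\in\Theta_\Delta$. Since $|\langle u,u'\rangle|\le1$, Lemma 2(b) gives $\rho_{M'}(\{x(u),x(u')\})\ge H\Delta^2$.

For large $D$,
$$\frac{216\,T\sigma^2}{M'}\le\frac{1728\,d^9L}{M^{10}}<\frac L3.$$
Case 2 of Theorem 1 would therefore give a failure probability above $\delta^{1/3}/4\ge\delta$, contradicting robustness. So case 1 holds, and
$$p^*\ge\tfrac14\exp(-132\,T\Delta^2/V).$$

Finally, $T\Delta^2/V\ge1$, and $1/V\le C_k\min\{1,\log M/D\}^k$ for a constant $C_k$ depending only on $k$. This gives the matching upper bound on $\log(1/p^*)$. ∎
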